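\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\vis}{\mathsf{vis}}
\newcommand{\Mem}{\textsc{Membership}}
\newcommand{\NN}{\ensuremath{\mathrm{NEXP}^{\mathrm{NP}}}}

\begin{document}

\title{The exact complexity of state-based\\ Nash equilibria in games of influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a game of influence, agents on a trust network reveal or hide their opinions in pursuit of temporal and epistemic goals. Grandi, Lorini and Perrussel placed in PSPACE the problem of deciding whether a profile of state-based strategies is a Nash equilibrium under unanimous aggregation, and conjectured that it is PSPACE-complete. We show that it is coNP-complete when strategies are given as tables, and coNEXP-complete when they are given as circuits. The conjecture is therefore false for tables unless $\mathrm{NP}=\mathrm{PSPACE}$, and for circuits unless $\mathrm{PSPACE}=\mathrm{NEXP}$. The classification holds for every polynomial-time aggregation procedure that leaves agents without influencers unchanged, including majority. Under unanimity, both lower bounds hold with a single issue, either for consensus goals on the complete network or for the profile in which everybody always reveals. For unanimity and majority, again with state-based strategies, we also show that the existence of a Nash equilibrium and the existence of a winning strategy are \NN-complete.
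\end{abstract}

\section{Introduction}

An agent who knows that others trust her can steer their views by choosing when to speak. Grandi, Lorini and Perrussel \cite{GLP} modelled this situation by \emph{games of influence}. At every step each agent may reveal or hide an opinion, and then revises her opinions by aggregating those that her influencers show. Goals are formulas of an epistemic version of linear temporal logic ($\s{LTL}$). Strategies, including deviations, are \emph{state-based}: an action depends only on what the agent currently observes.

The main algorithmic result on these games \cite[Theorem~4]{GLP} concerns the membership problem, which asks whether a given profile is a Nash equilibrium. It states that the problem is in PSPACE for unanimous aggregation. Its authors conjecture a matching lower bound, and point out that their method does not cover the majority rule. They do not fix an encoding of strategies, but their proof takes every strategy to have size polynomial in the input. This is the case when the profile is given by tables.

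We determine the complexity of membership both for tables and for circuits (Theorem~\ref{thm:main}). For tables we lower the bound from PSPACE to coNP and prove that this is optimal. For circuits the problem is coNEXP-complete. Both statements hold for every polynomial-time aggregation procedure that leaves agents without influencers unchanged.

Under unanimity, two simple classes of instances with one issue are already hard. In the first, the network is complete and every agent wants consensus. In the second, every agent has at most two influencers, all opinions are initially visible, and the profile is \emph{full disclosure}, in which everybody always reveals. The second class gives coNEXP-hardness for every encoding in which full disclosure can be written down in polynomial time. The same construction shows that, under unanimity or majority, the existence of an equilibrium and the existence of a winning strategy are \NN-complete (Theorem~\ref{thm:exist}).

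\subsection*{Related work and paper outline}

The conjecture of \cite{GLP} was motivated by iterated boolean games, for which membership is PSPACE-complete \cite{GHW}. There a deviating agent may use any finite amount of memory. Later versions of \cite{GLP}, written with Novaro, give complexity bounds for variants of the model, including one with complete information \cite{GLNP17,GLNP21}. Belardinelli \emph{et al.} \cite{Bel} express the existence of winning strategies in alternating-time temporal logic. To the best of our knowledge, the exact complexity of the problems studied here had not been determined.

Memoryless strategies are known to be hard to reason about in more general models. Schobbens \cite{Sch} obtained NP-hardness by reading a strategy as a truth assignment. Gutierrez, Perelli and Wooldridge \cite{GPW} studied memoryless equilibria of reactive modules games, and He \emph{et al.} \cite{He} recently classified the model checking of strategic logics on succinct systems. In these settings a reduction may design the transitions and the observations, whereas in a game of influence they are imposed by the diffusion process. Our first construction realises within this process the idea of testing an assignment by hidden queries \cite{PR,BFL}. Our second one encodes an assignment by a path that cannot revisit a vertex, an idea familiar from disjoint-path problems \cite{FHW}, and uses the standard device of matching pennies to destroy equilibria. Our upper bounds use the fact that $\s{LTL}$ is easy to check on a single ultimately periodic path \cite{MS}.

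Sections~\ref{sec:model} and~\ref{sec:games} recall the model and show how to evaluate a profile. Section~\ref{sec:net} builds two families of games and characterises their equilibria. Section~\ref{sec:complexity} derives the complexity results, and Section~\ref{sec:concl} lists some open questions.

\section{Opinion diffusion and goals}\label{sec:model}

The model in this section and the solution concepts in the next are those of \cite{GLP}.

\subsection{States and transitions}

There are $n\geq1$ agents and $m\geq1$ issues. An \emph{influence network} is an irreflexive directed graph on the agents. If it has an edge $j\to i$, then $j$ is an \emph{influencer} of $i$.

\begin{definition}[state]
A \emph{state} assigns to every agent $i$ and issue $p$ a private opinion $B_i(p)\in\{0,1\}$ and a visibility $V_i(p)\in\{0,1\}$. The \emph{public opinion} $P_i(p)$ is $B_i(p)$ if $V_i(p)=1$, and is $?$ otherwise. The \emph{observation} of agent $i$ consists of $B_i$ and all public opinions. We write $S\sim_i S'$ if she makes the same observation in $S$ and $S'$.
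\end{definition}

We denote by $M=4^{nm}$ the number of states. The actions of an agent are $\s{reveal}(p)$, $\s{hide}(p)$ and $\s{skip}$. A transition has two parts. First, every agent updates her visibility according to her action. Then all agents simultaneously apply an \emph{aggregation procedure} $F$ to their own opinions and the public opinions of their influencers. These public opinions are formed from the old private opinions and the new visibilities. A \emph{history} is an infinite sequence of states linked by transitions.

\begin{definition}[aggregation procedures]
A procedure is \emph{admissible} if it is computable in polynomial time and never changes the opinions of an agent without influencers. Under \emph{unanimity}, an agent changes her opinion on $p$ exactly when some influencer shows the opposite opinion and none shows hers. Under \emph{majority}, she changes it exactly when more influencers show the opposite opinion than show hers.
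\end{definition}

Unanimity and majority are admissible, and they coincide on agents with at most two influencers.

\subsection{Temporal and epistemic goals}

Goals are the formulas $\varphi$ of the following grammar, in which we call $\alpha$ a \emph{state formula}:
\begin{align*}
\alpha &::= \op(i,p)\mid\vis(i,p)\mid\neg\alpha\mid\alpha\wedge\alpha\mid\s K_i\alpha\\
\varphi &::= \alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\s X\varphi\mid\varphi\,\s U\,\varphi
\end{align*}
The atoms say that $B_i(p)=1$ and $V_i(p)=1$, respectively. The temporal operators have their usual meaning, and $\s F\varphi$ abbreviates $\top\,\s U\,\varphi$. The formula $\s K_i\alpha$ holds at time $t$ of a history $H$ if $\alpha$ holds at time $t$ of every history $H'$ with $H'_t\sim_i H_t$. We write $H\models\varphi$ for truth at time $0$. When there is a single issue we omit it from the notation, and call an agent \emph{visible} or \emph{hidden}.

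\section{Games of influence}\label{sec:games}

A \emph{game of influence} consists of the agents and issues, a network, an aggregation procedure, an initial state $S_0$, and a goal $\gamma_i$ for each agent $i$.

\subsection{Strategies and solution concepts}

A \emph{strategy} $Q_i$ maps the observations of agent $i$ to actions. A profile $\Q$ and a state $S$ induce a unique history $H(S,\Q)$ starting at $S$.

\begin{definition}[solution concepts]
A profile $\Q$ \emph{secures} $\gamma_i$ if $H(S,\Q)\models\gamma_i$ for all $S\sim_i S_0$. It is a \emph{Nash equilibrium} if there are no $i$ and $Q_i'$ such that $(Q_i',\Q_{-i})$ secures $\gamma_i$ and $\Q$ does not. A strategy $Q_i$ is \emph{winning} if $H(S_0,(Q_i,\Q_{-i}))\models\gamma_i$ for all $\Q_{-i}$, and \emph{uniformly winning} if $(Q_i,\Q_{-i})$ secures $\gamma_i$ for all $\Q_{-i}$.
\end{definition}

The equilibrium condition restates the worst-case best response of \cite[Definition~17]{GLP}. The problem $\Mem(F)$ asks, given a game with procedure $F$ and a profile, whether the profile is a Nash equilibrium. We consider two encodings of a strategy. A \emph{table} lists an action for each observation. A \emph{circuit} computes the action from the observation. An agent has $4^m3^{m(n-1)}\geq\sqrt M$ observations, so $M$ is polynomial in the size of any table.

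\subsection{Model checking a profile}

The algorithm of \cite{GLP} eliminates $\s K_i$ by distributing it over disjunctions. We cannot follow this route: if $j\neq i$ is hidden at time $0$, then $i$ knows $\op(j,p)\vee\neg\op(j,p)$ but knows neither disjunct. We evaluate knowledge directly instead.

\begin{lemma}\label{lem:eval}
Let $F$ be computable in polynomial time. Given a game, a profile $\Q$ in either encoding and an agent $i$, the set of states $S$ with $H(S,\Q)\models\gamma_i$ can be computed in time polynomial in $M$ and the size of the input.
\end{lemma}

\begin{proof}
There are $(2m+1)^n\leq M$ joint actions, so we can tabulate all transitions. Let $R_t$ be the set of states that occur at time $t$ in some history. Then $R_0$ contains all states, and $R_{t+1}$ is the set of successors of states in $R_t$. By induction $R_{t+1}\subseteq R_t$, so the sequence is constant from $t=M$ on. Hence the truth of a state formula at time $t$ depends only on the current state and on $\min(t,M)$. We compute these values for all state subformulas of $\gamma_i$, from the inside out, evaluating $\s K_j\alpha$ by scanning $R_t$.

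The history $H(S,\Q)$ is an orbit of a function on $M$ states. From time $M$ on it is therefore periodic, with period at most $M$. The truth values of the state subformulas along it thus form a path leading into a loop, with at most $2M$ positions in all. We label these positions with the remaining subformulas, again from the inside out. An until formula is decided at a position by following at most $2M$ successors.
\end{proof}

If one prefers $\s K_i$ to range over all indistinguishable states, the same proof applies with $R_0$ in place of every $R_t$. None of our lower bounds uses $\s K_i$.

\section{Influence networks and Nash equilibria}\label{sec:net}

In this section we build two games with a single issue from a succinctly described satisfiability problem.

\subsection{Oracle formulas}

\begin{definition}[oracle formula]
An \emph{oracle formula} is a boolean formula $\beta(y)$ in the variables $y=(z,u_1,u_2,u_3,b_1,b_2,b_3)$, where $z\in\{0,1\}^r$, $u_k\in\{0,1\}^s$ and $b_k\in\{0,1\}$. A \emph{model} of $\beta$ is a function $f:\{0,1\}^s\to\{0,1\}$ such that
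\[
\beta\big(z,u_1,u_2,u_3,f(u_1),f(u_2),f(u_3)\big)\quad\text{holds for all }z,u_1,u_2,u_3 .
\]
A function $g:\{0,1\}^{s-1}\to\{0,1\}$ is \emph{blocking} if no model $f$ satisfies $f(0v)=g(v)$ for all $v$. We call $\beta$ \emph{padded} if it is true whenever some $u_k$ begins with $0$.
\end{definition}

A padded formula does not constrain the values $f(0v)$. So if it has a model then no function is blocking, and otherwise every function is. The following facts are standard.

\begin{lemma}\label{lem:source}
\begin{enumerate}
\item[(i)] Deciding whether a padded oracle formula has a model is NEXP-hard.
\item[(ii)] The same problem is NP-hard on instances with $r=0$ and $2^s=O(|\beta|)$.
\item[(iii)] Deciding whether an oracle formula has a blocking function is \NN-hard.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Without padding this is oracle-3-satisfiability, which is NEXP-complete \cite{BFL}. To pad, add a leading bit to each $u_k$ and make the formula true if one of these bits is $0$.

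(ii) Given a 3CNF formula, name its variables by strings of logarithmic length that begin with $1$. Let $\beta$ be false exactly when some clause has the variables $u_1,u_2,u_3$ and is falsified by the values $b_1,b_2,b_3$. This takes one conjunct per clause.

(iii) Every language $L\in\NN$ has the form $\{x\mid\exists a\,\forall a'\ R(x,a,a')\}$, where $R$ is decidable in polynomial time and $a,a'$ have length at most $2^{\mathrm{poly}(|x|)}$ \cite[Lemma~7]{Luck}. We may take their lengths to be fixed by $|x|$. The Cook--Levin tableau for $\neg R$ gives a 3CNF formula $\Phi_x$ whose variables include the bits of $a$, such that a value of $a$ extends to a satisfying assignment if and only if $\exists a'\,\neg R(x,a,a')$. The clause with a given index is computed by a circuit that can be built from $x$ in polynomial time.

Name the bits of $a$ by strings beginning with $0$, and the other variables by strings beginning with $1$. Let $z$ consist of a clause index and a value for every gate of the circuit. Let $\beta$ be false exactly when the gate values are correct for that index, and the output is a clause on $u_1,u_2,u_3$ that is falsified by $b_1,b_2,b_3$. This formula has polynomial size. Up to unused names, its models are the satisfying assignments of $\Phi_x$. Hence it has a blocking function if and only if $x\in L$.
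\end{proof}

\subsection{Consensus on the complete network}

The \emph{consensus goal} of agent $i$ in \cite{GLP} is $\gamma_i^+=\s F\s X\bigwedge_{j\neq i}\op(j)$. Given an oracle formula $\beta$, we define a game $C_\beta$ with these goals, the complete network and unanimous aggregation. We also define a profile $\Q$, in which the other agents put three questions to an agent $d$ and allow consensus only if her answers pass a test. The test uses the formula
\[
\delta(y)=\beta(y)\wedge\bigwedge_{k<k'}(u_k=u_{k'}\to b_k=b_{k'}).
\]

Besides $d$, the agents are three \emph{$0$-anchors}, two \emph{$1$-anchors}, one \emph{holder} for each bit of $y$, and one \emph{marker} for each of the ten stages in the table below. Thus $n=r+3s+19$. A state is \emph{at stage} $q$ if the marker of $q$ is the only visible marker and the visible holders are exactly those listed for $q$. The opinions of the holders are read as a value of $y$.

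\begin{center}
\begin{tabular}{lll}
\hline
stage & visible holders & next stage\\
\hline
$\s{start}$ & none & $\s{ask}_1$\\
$\s{ask}_k$ ($k=1,2,3$) & those of $u_k$ & $\s{reject}$ if $V_d=1$, else $\s{check}_k$\\
$\s{check}_k$ ($k=1,2$) & that of $b_k$ & $\s{accept}$ if $V_d\neq b_k$, else $\s{ask}_{k+1}$\\
$\s{check}_3$ & that of $b_3$ & $\s{accept}$ if $V_d\neq b_3$, else $\s{open}$\\
$\s{open}$ & all & $\s{accept}$ if $\delta(y)$, else $\s{reject}$\\
$\s{accept}$, $\s{reject}$ & none & unchanged\\
\hline
\end{tabular}
\end{center}

The initial state $S_0$ is at stage $\s{start}$, with the anchors visible and $d$ hidden. Agent $d$ and the $1$-anchors have opinion $1$, and everybody else has opinion $0$. Call a state \emph{final} if it is at stage $\s{accept}$ and $d$ is visible. The profile $\Q$ is as follows.
\begin{itemize}
\item Agent $d$ always hides, and the $1$-anchors always reveal.
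\item The $0$-anchors hide in final states and reveal in all others.
\item In a non-final state that is at some stage, the markers and holders take the visibilities required by the next stage. In all other states they hide.
\end{itemize}
These actions depend only on public opinions, and circuits for them can be built from $\beta$ in polynomial time.

\begin{proposition}\label{prop:consensus}
The profile $\Q$ is a Nash equilibrium of $C_\beta$ if and only if $\beta$ has no model.
\end{proposition}

\begin{proof}
Consider the history from $S_0$ under $\Q$, or under a deviation of one agent other than $d$. Agent $d$ is never visible, so no final state occurs. At least two $0$-anchors follow $\Q$. They always show opinion $0$ to each other, and so they keep it. Hence $\Q$ does not secure $\gamma_d^+$, and no agent other than $d$ can secure her goal by deviating. It remains to show that $d$ can secure $\gamma_d^+$ against $\Q_{-d}$ if and only if $\beta$ has a model.

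Fix any strategy of $d$ and any $S\sim_d S_0$. Until a final state occurs, the history follows the table and all anchors reveal. Every agent then has visible influencers with both opinions, so no opinion changes. In the transition out of a final state, only the two $1$-anchors and possibly $d$ remain visible, and everybody has opinion $1$ afterwards. Therefore $\gamma_d^+$ holds if and only if a final state occurs.

Suppose that $f$ is a model. Let $d$ reveal at stage $\s{accept}$, and at stage $\s{ask}_k$ if the string $u_k$ on show satisfies $f(u_k)=1$. Let her hide everywhere else. Take any $S\sim_d S_0$, and let $y$ be its holders' opinions. Agent $d$ enters each stage $\s{ask}_k$ hidden, and each stage $\s{check}_k$ with $V_d=f(u_k)$. If $f(u_k)\neq b_k$ for some $k$, the history reaches $\s{accept}$. Otherwise it reaches $\s{open}$, where $\delta(y)$ holds because $f$ is a model, and again it moves to $\s{accept}$. A final state follows, so this strategy secures $\gamma_d^+$.

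Conversely, suppose that $Q_d'$ secures $\gamma_d^+$. Consider the observation at stage $\s{ask}_k$ in which $d$ is hidden with opinion $1$, the anchors are as in $S_0$, the visible marker shows $0$, and the visible holders show $u$. Let $f_k(u)$ be $1$ if $Q_d'$ reveals on this observation, and $0$ otherwise. Given $z,u_1,u_2,u_3$, put
\[
y=\big(z,u_1,u_2,u_3,f_1(u_1),f_2(u_2),f_3(u_3)\big),
\]
and let $S\sim_dS_0$ be obtained from $S_0$ by giving the holders the opinions $y$. In the history from $S$, each stage $\s{ask}_k$ that occurs leads either to $\s{reject}$, or to $\s{check}_k$ with $V_d=f_k(u_k)=b_k$. So $\s{accept}$ can be reached only through $\s{open}$. It is reached, and hence $\delta(y)$ holds. Taking $u_1=u_2=u_3$ shows that $f_1=f_2=f_3$, and this function is a model of $\beta$.
\end{proof}

\begin{proposition}\label{prop:any}
Let $F$ be admissible. Modify $C_\beta$ by deleting all edges, using $F$, and giving every agent the goal $\s F(\vis(d)\wedge\vis(a))$, where $a$ is the marker of $\s{accept}$. Then $\Q$ is a Nash equilibrium if and only if $\beta$ has no model.
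\end{proposition}

\begin{proof}
Opinions never change. If $d$ follows $Q_d$, the goal fails whatever the others do. Against $\Q_{-d}$ and from any $S\sim_dS_0$, it holds if and only if a final state occurs. The last two paragraphs of the previous proof now apply unchanged.
\end{proof}

\subsection{Full disclosure on a sparse network}\label{sec:sparse}

The previous construction relies on hidden opinions and on elaborate strategies. We now use neither. The network will record the recent choices of an agent $d$, who can thus write out a sequence of words. Since strategies are state-based, the history enters a loop as soon as she repeats a word. Her goal will ask for a sequence that can be written without repetition only if $\beta$ has a model.

\paragraph{Certificates.}
For a value $y$ of the variables of $\beta$, a string $u\in\{0,1\}^s$ and a bit $b$, put
\[
\mathrm{sat}(y,u,b)=\beta(y)\vee\bigvee_{k=1}^3(u=u_k\wedge b\neq b_k).
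\]
A function $f$ is a model if and only if every $y$ that falsifies $\beta$ has $f(u_k)\neq b_k$ for some $k$. Equivalently,
\begin{equation}\label{eq:sat}
\text{for every $y$ there is a $u$ such that $\mathrm{sat}(y,u,f(u))$.}
\end{equation}

Let $\ell=r+4s+7$. We write $\tau(u,y,b)$ for the word of $\ell$ bits made of a three-bit code for the \emph{type} $\tau$, followed by $u$, $y$ and $b$. The types are $\s{query}$, $\s{set}$, $\s{use}$, $\s{token}$ and $\s{stop}$, and none has the code $111$. We abbreviate $\s{query}(u,0,0)$ to $\s{query}(u)$ and $\s{stop}(0,0,0)$ to $\s{stop}$. Strings are ordered as binary numbers.

\begin{definition}[certificate]
A \emph{certificate} for $f:\{0,1\}^s\to\{0,1\}$ is a sequence of words $w_0,\dots,w_T$ that starts with $w_0=1^\ell$ and continues as follows.
\begin{enumerate}
\item For each $u$ in increasing order: first $\s{query}(u)$, and then, for each $y$ in increasing order, the two words $\s{set}(u,y,f(u))$ and $\s{token}(u,y,1-f(u))$.
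\item For each $y$ in increasing order: the two words $\s{use}(u^y,y,b^y)$ and $\s{token}(u^y,y,b^y)$, for some $u^y,b^y$ with $\mathrm{sat}(y,u^y,b^y)$.
\item The word $w_T=\s{stop}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cert}
A function $f$ is a model of $\beta$ if and only if it has a certificate whose words are pairwise distinct.
\end{lemma}

\begin{proof}
The only possible repetition is between a token of part~1 and a token of part~2. The word $\s{token}(u^y,y,b^y)$ occurs in part~1 exactly when $b^y\neq f(u^y)$. So a certificate without repetition exists if and only if \eqref{eq:sat} holds.
\end{proof}

\paragraph{The network.}
Let $\lambda=4\ell$. The game $D_\beta$ has two agents $d$ and $e$ without influencers, and the following \emph{helpers}:
\begin{itemize}
\item a \emph{clock} $c_0\to c_1\to\dots\to c_{\lambda-1}\to c_0$;
\item an \emph{oscillator} $o\to o'\to o$;
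\item a \emph{register} $\rho_1\to\rho_2\to\dots\to\rho_\lambda$.
\end{itemize}
The only further edges are $d\to\rho_1$ and $o\to\rho_1$. There are $2\lambda+4$ agents. Each has at most two influencers, so the procedure may be either unanimity or majority. In $S_0$ everybody is visible, the agents $o',c_1,\dots,c_{\lambda-1}$ have opinion $0$, and all others have opinion $1$. Every agent can distinguish $S_0$ from all other states, so only histories starting at $S_0$ matter. We call such a history \emph{regular} if no helper is ever hidden in it.

\begin{lemma}\label{lem:dyn}
In a regular history, let $x_t$ be the opinion of $\rho_1$ at time $t$, and put $x_t=1$ for $t<0$. At every time $t\geq0$:
\begin{enumerate}
\item[(i)] $c_k$ has opinion $1$ if and only if $t\equiv k\pmod\lambda$;
\item[(ii)] $o$ has opinion $1$ if and only if $t$ is even, and $o'$ has the opposite opinion;
\item[(iii)] $\rho_k$ has opinion $x_{t-k+1}$;
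\item[(iv)] $x_t=1$ if $t$ is odd, and $x_t$ is the visibility of $d$ if $t$ is even.
\end{enumerate}
\end{lemma}

\begin{proof}
An agent whose only influencer is visible copies her opinion, which gives (i)--(iii). Claim (iv) holds at time $0$, and $d$ always has opinion $1$. In a transition to an odd time, $o$ shows $1$ and $d$ shows $1$ or nothing, so $\rho_1$ takes opinion $1$. In the next transition $o$ shows $0$. Then $\rho_1$ keeps opinion $1$ if the new visibility of $d$ is $1$, and takes opinion $0$ otherwise.
\end{proof}

The $j$th \emph{message} of a regular history is the string of $2\ell$ bits
\[
\mu_j=x_{\lambda(j-1)+2}\,x_{\lambda(j-1)+4}\cdots x_{\lambda j}.
\]
It is held by fixed agents of the register at time $\lambda j$, and $\mu_0=1^{2\ell}$. Suppose that $\mu_j=ww$ for a word $w$, and that $e$ is visible at time $\lambda j$. By Lemma~\ref{lem:dyn}, the whole state at that time is then determined by $w$. We denote it by $S(w)$.

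\paragraph{The goals.}

\begin{lemma}\label{lem:formula}
One can build from $\beta$, in polynomial time, a formula $\s{Cert}$ without epistemic operators that holds in a regular history if and only if there is a certificate $w_0,\dots,w_T$ for some function $f$ such that
\begin{enumerate}
\item[(i)] $\mu_j=w_jw_j$ for all $j\leq T$, and
\item[(ii)] if $w_j=\s{query}(0v)$, then the visibility of $e$ at time $\lambda j+1$ is $f(0v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The atom $\op(c_0)$ marks the times $\lambda j$. At such a time, let $w,w',w''$ be the first halves of $\mu_j,\mu_{j+1},\mu_{j+2}$. Their bits are expressed by formulas $\op(\rho_k)$, $\s X^\lambda\op(\rho_k)$ and $\s X^{2\lambda}\op(\rho_k)$, respectively. Let $\s{Twice}$ say that the two halves of $\mu_j$ agree. Let $\s{Next}$ be the conjunction of the following conditions.
\begin{itemize}
\item If $w=\s{query}(u)$, then $w'=\s{set}(u,0,b)$ for some $b$. If moreover $u$ begins with $0$, then $b$ is the truth value of $\s X\vis(e)$.
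\item If $w=\s{set}(u,y,b)$, then $w'=\s{token}(u,y,1-b)$. The word $w''$ is $\s{set}(u,y+1,b)$ if $y$ is not maximal, is $\s{query}(u+1)$ if $y$ is maximal and $u$ is not, and has the form $\s{use}(\cdot,0,\cdot)$ if both are maximal.
\item If $w=\s{use}(u,y,b)$, then $\mathrm{sat}(y,u,b)$ holds and $w'=\s{token}(u,y,b)$. The word $w''$ has the form $\s{use}(\cdot,y+1,\cdot)$ if $y$ is not maximal, and is $\s{stop}$ otherwise.
\end{itemize}
Here $u,y,b$ are names for fields of the words, so no enumeration of their values is needed. Equality and binary increment have boolean formulas of polynomial size, and hence so does $\s{Next}$. Put
\begin{multline*}
\s{Cert}=\s X^\lambda[w=\s{query}(0)]\ \wedge\\
\Big(\big(\op(c_0)\to\s{Twice}\wedge\s{Next}\big)\ \s U\ \big(\op(c_0)\wedge\s{Twice}\wedge[w=\s{stop}]\big)\Big).
\end{multline*}
A history with properties (i) and (ii) satisfies this formula. Conversely, starting from $w_1=\s{query}(0)$, the three conditions force the words up to the first $\s{stop}$ to form a certificate. Its function $f$ maps $u$ to the common last bit of the words $\s{set}(u,\cdot,\cdot)$. Then $\s{Twice}$ gives (i), and the first condition gives (ii).
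\end{proof}

We need three more formulas:
\begin{gather*}
\s{Irr}=\s F\bigvee_{h\text{ helper}}\neg\vis(h),\qquad
\s{Off}=\s F\big(\neg\vis(e)\wedge\neg\op(c_1)\big),\\
\s{Match}=\s X\big(\vis(d)\leftrightarrow\vis(e)\big).
\end{gather*}
The first says that the history is not regular. In a regular history, the second says that $e$ is hidden at some time $t\not\equiv1\pmod\lambda$. The helpers have the goal $\top$, and
\[
\gamma_d=\s{Match}\wedge(\s{Irr}\vee\s{Off}\vee\s{Cert}),\qquad\gamma_e=\neg\gamma_d .
\]
This completes the definition of $D_\beta$.

For $g:\{0,1\}^{s-1}\to\{0,1\}$ we define a strategy $Q_e^g$. Agent $e$ hides if $c_0$ shows $1$ and the register shows a message $ww$ with $w=\s{query}(0v)$ and $g(v)=0$. Otherwise she reveals.

\begin{lemma}\label{lem:sound}
Suppose that $g$ is blocking and that $e$ plays $Q_e^g$. Whatever the strategies of the others, if the induced history is regular then it satisfies neither $\s{Off}$ nor $\s{Cert}$.
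\end{lemma}

\begin{proof}
Agent $e$ plays $\s{hide}$ only at times divisible by $\lambda$, and reveals at all other times. So $\s{Off}$ fails, and she is visible at every time $\lambda j$. Suppose that $\s{Cert}$ holds, with a certificate $w_0,\dots,w_T$ for $f$. For $j\leq T$, the state at time $\lambda j$ is $S(w_j)$.

Assume that $w_j=w_{j'}$ with $j<j'\leq T$. The states at times $\lambda j$ and $\lambda j'$ are then equal. Since all strategies are state-based, the history has period $\lambda(j'-j)$ from time $\lambda j$ on. This gives $w_{T-(j'-j)}=w_T=\s{stop}$, although $\s{stop}$ occurs only once in a certificate.

The words are therefore distinct, and $f$ is a model by Lemma~\ref{lem:cert}. By Lemma~\ref{lem:formula}(ii) and the definition of $Q_e^g$, we have $f(0v)=g(v)$ for all $v$. This contradicts the assumption that $g$ is blocking.
\end{proof}

\begin{lemma}\label{lem:complete}
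Suppose that no function is blocking. For every $\Q_{-d}$, agent $d$ has a strategy for which the induced history satisfies $\gamma_d$.
\end{lemma}

\begin{proof}
Let $g(v)$ be the visibility of $e$ after she follows $Q_e$ in the state $S(\s{query}(0v))$. Choose a model $f$ with $f(0v)=g(v)$ for all $v$, and a certificate $w_0,\dots,w_T$ for $f$ with distinct words. Define bits $\hat x_t$ for $-\lambda<t\leq\lambda T$ by putting $1$ at the odd times and spelling out the messages $w_0w_0,\dots,w_Tw_T$ at the even times. For $0\leq t<\lambda T$, call
\[
(t\bmod\lambda;\ \hat x_{t-\lambda+1},\dots,\hat x_t)
\]
the \emph{display} of $t$. It is the intended content of the clock and the register at time $t$.

We claim that the display determines $t$. Write $t=\lambda j+k$ with $0\leq k<\lambda$. The display gives $k$. If $k\leq2\ell$, it covers the times in $(\lambda j-2\ell,\lambda j]$, which carry the second copy of $w_j$. If $k>2\ell$, it covers the times in $(\lambda j,\lambda j+2\ell]$, which carry the first copy of $w_{j+1}$. In both cases the position of the word depends only on $k$. As the words are distinct, $j$ is determined too.

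The following strategy of $d$ is therefore well defined. If the clock and the register show the display of $0$, she takes the visibility that $e$ takes when following $Q_e$ in $S_0$. If they show the display of some $t>0$, she takes the visibility $\hat x_{t+1}$. Otherwise she reveals.

The induced history satisfies $\s{Match}$. Suppose that it satisfies neither $\s{Irr}$ nor $\s{Off}$. Lemma~\ref{lem:dyn} and induction give $x_t=\hat x_t$ for all $t\leq\lambda T$. The first action of $d$ does not disturb this, since $x_1=1$ in any case. Thus $\mu_j=w_jw_j$ for $j\leq T$. As $\s{Off}$ fails, $e$ is visible at time $\lambda j$, and the state is $S(w_j)$. If $w_j=\s{query}(0v)$, her next visibility is therefore $g(v)=f(0v)$. By Lemma~\ref{lem:formula}, $\s{Cert}$ holds.
\end{proof}

\begin{proposition}\label{prop:sparse}
If $g$ is blocking, then the profile in which $e$ plays $Q_e^g$ and all others always reveal is a Nash equilibrium of $D_\beta$. If no function is blocking, then $D_\beta$ has no Nash equilibrium.
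\end{proposition}

\begin{proof}
In the first case the history is regular whatever $d$ plays, so $\gamma_d$ fails by Lemma~\ref{lem:sound}. Hence $d$ has no profitable deviation, while $e$ and the helpers achieve their goals.

In the second case take any profile. If $\gamma_d$ fails, then $d$ has a profitable deviation by Lemma~\ref{lem:complete}. If $\gamma_d$ holds, then $e$ can take the opposite visibility in her first move. This falsifies $\s{Match}$, so it is a profitable deviation for $e$.
\end{proof}

\section{Computational complexity}\label{sec:complexity}

We can now prove our main result. Hardness refers to polynomial-time many-one reductions.

\begin{theorem}\label{thm:main}
For every admissible $F$, the problem $\Mem(F)$ is coNP-complete for tables and coNEXP-complete for circuits. Both lower bounds hold with a single issue, and they remain valid with a single issue in each of the following cases:
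\begin{enumerate}
\item[(a)] $F$ is unanimity, the network is complete, and every agent has the consensus goal;
\item[(b)] $F$ is unanimity or majority, every agent has at most two influencers, everybody is initially visible, and the profile is full disclosure.
\end{enumerate}
\end{theorem}

\begin{proof}
To show that $\Q$ is not an equilibrium, guess an agent $i$ and a table $Q_i'$. Then use Lemma~\ref{lem:eval} to check that $(Q_i',\Q_{-i})$ secures $\gamma_i$ and that $\Q$ does not. This takes time polynomial in $M$ and the input size. The number $M$ is polynomial in the input size for tables, and at most exponential for circuits. The two upper bounds follow.

For the lower bounds, let $\beta$ be a padded oracle formula. In each case we have a game with one issue and $O(r+s)$ agents, and a profile that is an equilibrium if and only if $\beta$ has no model. For general $F$ this is Proposition~\ref{prop:any}, and for (a) it is Proposition~\ref{prop:consensus}. For (b) we apply Proposition~\ref{prop:sparse}. If $\beta$ has no model, then the constant function $g=1$ is blocking, and the corresponding equilibrium is full disclosure. If $\beta$ has a model, then no function is blocking, and there is no equilibrium.

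The games and the circuits can be built in polynomial time, so Lemma~\ref{lem:source}(i) gives coNEXP-hardness for circuits. On the instances of Lemma~\ref{lem:source}(ii) we have $n=O(\log|\beta|)$. The circuits can then be expanded into tables in polynomial time, which gives coNP-hardness for tables.
\end{proof}

\begin{corollary}
Under unanimity, membership for tables is PSPACE-complete if and only if $\mathrm{NP}=\mathrm{PSPACE}$. For any encoding in which full disclosure on one issue can be written in time polynomial in $n$, membership is coNEXP-hard, and so is not in PSPACE unless $\mathrm{PSPACE}=\mathrm{NEXP}$.
\end{corollary}

\begin{proof}
The reduction for case (b) only ever outputs the full disclosure profile. Both claims now follow from Theorem~\ref{thm:main}, since PSPACE is closed under complement.
\end{proof}

The two hard cases cannot be merged into one without losing coNEXP-hardness, unless $\mathrm{PSPACE}=\mathrm{NEXP}$. To see this we use the strategy proposed for consensus in \cite[Theorem~2]{GLP}.

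\begin{proposition}
Given a game with one issue, unanimous aggregation and consensus goals, one can decide in polynomial space whether full disclosure is a Nash equilibrium.
\end{proposition}

\begin{proof}
The new opinion of an agent is the majority of three bits: her old opinion, ``some influencer shows $1$'', and ``no influencer shows $0$''. It is thus monotone in her old opinion, and in the public opinions ordered by $0<{?}<1$. Let $Q_i^*$ reveal when $i$ has opinion $1$ and hide otherwise. It is monotone in her opinion, and always produces the greatest public opinion available to her. Suppose that the others always reveal. By induction on time, all opinions under $Q_i^*$ are at least those under any other strategy of $i$ from the same state. So $i$ can secure $\gamma_i^+$ if and only if $Q_i^*$ does. It suffices to simulate $Q_i^*$ and full disclosure for $M$ steps, for every $i$ and every $S\sim_iS_0$. This takes polynomial space.
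\end{proof}

Finally, we consider problems whose input is a game alone, so that no encoding of strategies is involved.

\begin{theorem}\label{thm:exist}
Under unanimity or majority, it is \NN-complete to decide whether a game has a Nash equilibrium. The same holds for deciding whether a given agent has a winning strategy, or a uniformly winning one. The lower bounds hold with one issue, at most two influencers per agent, and everybody initially visible.
\end{theorem}

\begin{proof}
In exponential time we can guess the tables of a profile, or of one strategy. By Lemma~\ref{lem:eval}, failure to be an equilibrium, or to be winning or uniformly winning, is an NP property of the game together with the guessed tables. One oracle query therefore suffices.

By Proposition~\ref{prop:sparse}, the game $D_\beta$ has an equilibrium if and only if $\beta$ has a blocking function. Lemma~\ref{lem:source}(iii) gives the first lower bound.

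For the others, replace the goal of $e$ in $D_\beta$ by $\s{Irr}\vee\neg(\s{Off}\vee\s{Cert})$. Winning and uniformly winning strategies coincide, since everybody is initially visible. If $g$ is blocking, then $Q_e^g$ is winning by Lemma~\ref{lem:sound}. If no function is blocking, take any strategy of $e$ and let the helpers always reveal. By Lemma~\ref{lem:complete}, agent $d$ can produce a regular history that satisfies $\s{Off}\vee\s{Cert}$. So $e$ has no winning strategy.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

We have determined the complexity of recognising Nash equilibria in games of influence with state-based strategies, for tables and for circuits and for every admissible aggregation procedure. For unanimity and majority we have also settled the existence problems. Restricting agents to state-based strategies makes verification easier when the state space is small compared with the input, because histories soon enter a loop. With compact inputs the same restriction is a source of hardness, because a deviating agent may have to plan an exponentially long history without repeating a state.

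The results do not depend on the rule that an agent changes one visibility per step. The lower bounds use a single issue, and simultaneous changes would give only $3^{nm}\leq M$ joint actions in Lemma~\ref{lem:eval}. The proofs of Section~\ref{sec:sparse} also apply unchanged if agents observe the whole state.

Several questions remain open. We do not know the exact complexity of checking full disclosure when the goals are consensus goals, nor whether case (a) of Theorem~\ref{thm:main} holds for majority. The clock and the oscillator are cycles, so it is also natural to ask how hard it is to check full disclosure on acyclic networks with one issue.

\end{document}
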